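\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem*{model}{Model}
\newtheorem*{rem}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bS}{\mathbb S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\sC}{\mathsf C}
\newcommand{\sH}{\mathsf H}
\newcommand{\sN}{\mathsf N}
\newcommand{\VCR}{V_{\mathrm{CR}}}
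\newcommand{\VA}{V_{\mathrm A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of an Unbalanced Design in Estimating\\ High-Dimensional Variance Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the spectral moments of the variance components in a Gaussian multivariate mixed model can be estimated efficiently. There are $p\ge3$ traits and $n$ error contrasts. The design is bounded and identifiable but otherwise arbitrary. The components are bounded and need not commute, and the residual component is well conditioned. For $p=O(n)$, every moment can be estimated asymptotically as well as by its locally best unbiased estimator, uniformly in the components, if and only if $\kappa^2p/n\to0$. Here $\kappa$ is an explicit measure of the imbalance of the design. The minimax loss of efficiency has order $\kappa^2p/n$, up to a term $O(1/n)$. When $p\to\infty$ and $p/n\to0$ we find its exact constant, a statistical curvature. When $p/n\to\infty$ and the eigenvectors are unknown, the sharp bound for the total variance of a component is the variance of the best ANOVA-type estimator. The lower bounds hold for all estimators based on the contrasts. The upper bounds are attained by exactly unbiased estimators, built from a form of sample splitting that works even in crossed designs.
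\end{abstract}

\tableofcontents

\section{Introduction}

Multi-trait mixed models divide the covariance of a vector of phenotypes into genetic and environmental parts. When the number of traits is comparable to the sample size, these parts are poorly estimated as matrices, but summaries of their spectra can still be recovered. Johnstone, Wu and Xie \cite{JWX} do so by moment matching, assuming parametric spectra and common eigenvectors. We ask how accurately such summaries can be estimated by any method, and how the answer depends on the design.

\begin{model}
Let $Y_0=X\beta+\sum_{r=1}^kU_r\alpha_r$, where $X$ and the $U_r$ are known, $U_k=\Id$, and the $\alpha_r$ are independent with i.i.d.\ $N(0,\Sigma_r)$ rows in $\R^p$. Let the $n$ columns of $X_\perp$ be an orthonormal basis of $\operatorname{col}(X)^\perp$. Put $Y=X_\perp^TY_0$ and $K_r=X_\perp^TU_rU_r^TX_\perp$. Stacking the rows of $Y$ gives
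\[
y\sim N(0,\cK(\Sigma)),\qquad \cK(\Sigma)=\sum_{r=1}^kK_r\otimes\Sigma_r,\qquad \Sigma=(\Sigma_1,\dots,\Sigma_k).
\]
An \emph{estimator} is any measurable function of $Y$. A \emph{spectral moment} is a functional $\psi(\Sigma)=\Tr q(\Sigma_1,\dots,\Sigma_k)$, where $q$ is a fixed real noncommutative polynomial.
\end{model}

In a balanced design, one unbiased estimator is best at every $\Sigma$. In an unbalanced design, the best weighting of the data depends on $\Sigma$. For fixed $p$ this distinction disappears in large samples, because the weights can be estimated. We show that it returns when $p$ is proportional to $n$, and that no estimator escapes it.

The relevant measure of imbalance is
\begin{equation}\label{eq:kappa}
\kappa^2=\frac1n\sum_{r,s=1}^k\dist(K_rK_s,\cW)^2,\qquad \cW=\operatorname{span}(K_1,\dots,K_k),
\end{equation}
with distances in Frobenius norm. It vanishes for balanced nested designs. Under the boundedness and identifiability conditions of Section~\ref{sec:main}, our results describe three regimes.
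\begin{enumerate}
\item If $p=o(n)$, every spectral moment has an exactly unbiased, asymptotically efficient estimator in every design. If also $p\to\infty$, we find the next term of the minimax risk exactly.
\item If $p\asymp n$, uniformly efficient estimation of all moments is possible if and only if $\kappa\to0$. The unavoidable relative loss is of order $\kappa^2$, up to $O(1/n)$.
\item If $p/n\to\infty$ and the eigenvectors are unknown, the sharp bound for $\Tr\Sigma_r$ is the variance of the best unbiased statistic of the form $\Tr(Y^TWY)$.
\end{enumerate}

The lower bounds come from one identity. In the Hermite expansion of any estimator, the derivative in $\Sigma$ of the quadratic term is a contraction of the quartic term. An estimator whose quadratic term follows the optimal weights must therefore carry a quartic term. The weights vary in order $p^2$ directions, which makes the variance of that term comparable to the leading variance once $p\asymp n$.

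\subsection{Motivation from quantitative genetics}

In a full-sibling design, the between-family component $\Sigma_1$ is approximately proportional to the additive genetic covariance $G$. Its first moment $p^{-1}\Tr G$ is the average evolvability \cite{HH}. Higher moments describe how unevenly genetic variance is spread across trait combinations, and are used to fit eigenvalue decay models.

Equal family sizes are hard to achieve, and for a few traits there is little reason to insist on them. With many traits the position changes. The Fisher information of an unbalanced design then promises a precision that no estimator delivers uniformly, even for $\Tr G$.

\subsection{Related work}

Fan and Johnstone \cite{FJ} describe the spectra of MANOVA estimators in high dimensions. The parametric moment estimators of \cite{JWX} are consistent and asymptotically normal, and Xie and Johnstone \cite{XJ} develop nonparametric shrinkage of the matrices. These papers do not bound the risk of arbitrary estimators of spectral moments. For a single covariance matrix, Kong and Valiant \cite{KV} construct unbiased moment estimators. Koltchinskii \cite{K1,K2} proves efficiency for sufficiently smooth functionals when $p\le n^\alpha$, $\alpha<1$. That model has $\kappa=0$, so the loss studied here does not arise in it.

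For fixed $p$, Rao \cite{Rao} found the locally best quadratic estimators, and Anderson \cite{And} showed that estimated weights give asymptotic efficiency. Seely \cite{See} showed that uniformly best unbiased estimators exist when the covariance matrices span a space closed under squaring. For $p\ge2$ this is the condition $\kappa=0$. Our benchmark is the locally best unbiased variance of Bhattacharyya \cite{Bha} and Barankin \cite{Bar}. Neyman and Scott \cite{NS} observed that many nuisance parameters can spoil the efficiency of maximum likelihood. Klaassen \cite{Kla} related efficiency to consistent estimation of the influence function.

The constant in Theorem~\ref{thm:exact} has the form known from the second-order efficiency theory of Fisher, Rao, Efron \cite{Efr} and Amari \cite{Ama}. That theory compares smooth bias-corrected estimators in fixed dimension, where minimax statements need a further term \cite{Lev}. We prove a minimax statement over all estimators, with order $p^2$ parameters, whenever $p\to\infty$ and $p=o(n)$.

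Our estimators draw on sample splitting \cite{Sch}, higher-order corrections around a pilot estimate \cite{RLTV}, inverse probability weighting \cite{HT}, and Fischer's decomposition of polynomials \cite{Fis}. The treatment of bias follows the proof of the van Trees inequality \cite{GL}.

\subsection{Outline of paper}

Section~\ref{sec:main} states the results and specializes them to two-level designs and parametric spectra. Section~\ref{sec:back} collects facts about Hermite expansions and the optimal weights. Section~\ref{sec:proofs} contains the proofs.

\emph{Notations.} We write $\bS$ for the space of $k$-tuples of symmetric $p\times p$ matrices, and $(e_a)$ for an orthonormal basis of it. The operator norm is $\|\cdot\|$, maximized over components for a tuple. The Euclidean (Hilbert--Schmidt) norm of a vector, tensor or linear map is $|\cdot|$, with inner product $\ip\cdot\cdot$. The norm in $L^2$ is $\|\cdot\|_2$, and $D$ is the derivative in $\Sigma$. Throughout, $\gamma=p/n$. Constants $c,C,n_0$ depend only on $k$, $q$ and the constant $L$ below.

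\section{Model and main results}\label{sec:main}

Fix $L\ge2$. We make one assumption on the design.

\begin{assum}\label{ass}
We have $K_k=\Id_n$ and $0\preceq K_r\preceq L\Id_n$ for each $r$. The $k\times k$ matrix $(n^{-1}\Tr K_rK_s)_{r,s}$ has smallest eigenvalue at least $1/L$.
\end{assum}

The $K_r$ need not commute or be block diagonal. The parameter set is
\[
\cP=\{\Sigma\in\bS:\ 0\preceq\Sigma_r\preceq L\Id_p\text{ for all }r,\ \ \Sigma_k\succeq L^{-1}\Id_p\}.
\]
Let $\cP(\Sigma^0,\epsilon)=\{\Sigma\in\cP:\|\Sigma-\Sigma^0\|\le\epsilon\}$. Let $\mathcal O(\Sigma^0,\epsilon)$ consist of all simultaneous rotations $(O\Sigma_rO^T)_r$ of its elements.

Write $\Omega=\cK(\Sigma)$. The Fisher information $\cI=\cI_\Sigma$ is the operator on $\bS$ with $\ip\Delta{\cI\Delta}=\frac12\Tr[(\Omega^{-1}\cK(\Delta))^2]$. Define
\begin{equation}\label{eq:N}
\sN_\Sigma h=\tfrac12\,\Omega^{-1}\cK(\cI^{-1}h)\,\Omega^{-1},\qquad\text{so that}\qquad \ip{\sN_\Sigma h}{\cK(\Delta)}=\ip h\Delta\quad(h,\Delta\in\bS).
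\end{equation}
Thus $y^T(\sN_\Sigma h)y$ is unbiased for the linear functional $\ip h\cdot$, and its variance at $\Sigma$ is $\ip h{\cI^{-1}h}$.

\subsection{Main results}

For a spectral moment $\psi$, let $V_*(\Sigma)$ be the infimum of $\Var_\Sigma T$ over estimators $T$ that are unbiased on $\cP$. This is the variance available to an oracle who tunes an unbiased estimator to the true $\Sigma$. For linear $\psi$ it equals the Cram\'er--Rao bound
\[
\VCR(\Sigma)=\ip{\nabla\psi}{\cI^{-1}\nabla\psi}.
\]
For $\psi=\Tr\Sigma_r$ this is of order $\gamma$. Define the minimax regret
\[
\mathcal R(\psi)=\inf_T\sup_{\Sigma\in\cP}\big\{\E_\Sigma(T-\psi(\Sigma))^2-V_*(\Sigma)\big\},
\]
where $T$ ranges over all estimators. The loss of efficiency is $\mathcal R(\psi)/\gamma$. Along a sequence of designs with $n\to\infty$, call $\psi$ \emph{efficiently estimable} if $\limsup\mathcal R(\psi)/\gamma\le0$.

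\begin{theorem}[Main result]\label{thm:main}
Suppose Assumption~\ref{ass} holds, $3\le p\le Ln$ and $n\ge n_0$.
\begin{enumerate}
\item[(a)] We have $\max_r\mathcal R(\Tr\Sigma_r)\ge c\kappa^2\gamma^2-C\gamma/n$. If $k=2$, the bound holds for $r=1$, even when the supremum is restricted to commuting pairs $(\Sigma_1,\Sigma_2)$.
\item[(b)] Every spectral moment has an estimator $T_1$ that is exactly unbiased on $\cP$ and satisfies
\[
\Var_\Sigma T_1\le V_*(\Sigma)+C(\kappa^2+n^{-2})\gamma^2\qquad\text{for all }\Sigma\in\cP.
\]
\end{enumerate}
Hence all spectral moments are efficiently estimable if and only if $\kappa^2p/n\to0$.
\end{theorem}

For small $\gamma$ the constant can be identified. Let $(f_a)$ be a basis of $\bS$ that is orthonormal for $\cI_\Sigma$, and put
\[
V_2(\Sigma)=\tfrac12\Tr\big[(\cI^{-1}\nabla^2\psi)^2\big],\qquad
\Gamma(\Sigma)=\sum_a\Var_\Sigma\Big(y^T\big[(\partial_{f_a}\sN_\Sigma)\nabla\psi\big]y\Big).
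\]
The curvature term $\Gamma$ measures how fast the optimal weights change with $\Sigma$.

\begin{theorem}[Exact constant]\label{thm:exact}
For $\eta,\epsilon\in(0,1]$ there is $\gamma_0=\gamma_0(\eta,\epsilon,k,q,L)>0$ such that the following hold under Assumption~\ref{ass} whenever $1/\gamma_0\le p\le\gamma_0n$.
\begin{enumerate}
\item[(a)] On $\cP$ we have $|V_*-\VCR-V_2|\le C\gamma^3$.
\item[(b)] There is an exactly unbiased estimator $T_2$ with $\Var_\Sigma T_2\le V_*(\Sigma)+\Gamma(\Sigma)+\eta\gamma^2$ on $\cP$.
\item[(c)] For every $\Sigma^0\in\cP$ and every estimator $T$,
\[
\sup_{\Sigma\in\cP(\Sigma^0,\epsilon)}\big\{\E_\Sigma(T-\psi)^2-V_*(\Sigma)-\Gamma(\Sigma)\big\}\ge-\eta\gamma^2 .
\]
\end{enumerate}
Moreover, $\mathcal R(\psi)=\sup_\cP\Gamma+o(\gamma^2)$ as $p\to\infty$ and $p/n\to0$.
\end{theorem}

For total variances we have a bound at every aspect ratio and around every parameter value. Let $\VA(\Sigma)$ be the smallest variance at $\Sigma$ of an unbiased estimator of $\Tr\Sigma_r$ of the ANOVA form $\Tr(Y^TWY)$. Such an estimator weights all directions in trait space alike. We have $c\gamma\le\VCR\le\VA\le C\gamma$.

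\begin{theorem}[From Cram\'er--Rao to ANOVA]\label{thm:anova}
Suppose Assumption~\ref{ass} holds, $p\ge3$ and $\psi=\Tr\Sigma_r$.
\begin{enumerate}
\item[(a)] There is a constant $C_0$ such that, with $\lambda=p/(p+C_0n)$, every estimator $T$ satisfies
\[
\sup_{\Sigma\in\mathcal O(\Sigma^0,\epsilon)}\big\{\E_\Sigma(T-\psi)^2-(1-\lambda)\VCR(\Sigma)-\lambda\VA(\Sigma)\big\}\ge-\frac{C\gamma}{\epsilon^2n}
\]
for all $\Sigma^0\in\cP$ and $\epsilon\in(0,1]$. If the components of $\Sigma^0$ commute, the supremum may be restricted to commuting tuples.
\item[(b)] If $p\ge n\ge n_0$, there is an exactly unbiased estimator $T_3$ with $\Var_\Sigma T_3\le\VA(\Sigma)+C\gamma/n$ on $\cP$.
\end{enumerate}
Thus $\VA$ is the sharp first-order bound over the sets $\mathcal O(\Sigma^0,\epsilon)$, for fixed $\epsilon$, when $n\to\infty$ and $p/n\to\infty$.
\end{theorem}

\begin{rem}
At a fixed ratio $p/n$, Theorem~\ref{thm:main} gives the order of the loss, and we do not determine its exact value. All proofs use Gaussianity.
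\end{rem}

\subsection{Specialization to two-level designs and parametric spectra}

Let $k=2$, and let $s^2$, $m_3$ and $m_4$ be the variance, skewness and kurtosis of the eigenvalues of $K_1$. Regressing $K_1^2$ on $\Id$ and $K_1$ gives
\[
\kappa^2=s^4(m_4-m_3^2-1).
\]
So $\kappa=0$ exactly when $K_1$ has two distinct eigenvalues. Take $\psi=\Tr\Sigma_1$ and $\Sigma=(0,\Id)$, and let $x$ be $K_1$ standardized to have spectral mean $0$ and variance $1$. The optimal weight is $(ns)^{-1}x\otimes\Id$, and $\VCR=2p/(ns^2)$. Only the $p(p+1)/2$ directions $\cK(f)=\sqrt{2/n}\,x\otimes e$, with $|e|=1$, contribute to $\Gamma$. Each contributes $16(m_4-m_3^2-1)/(ns)^2$. Hence
\[
\Gamma/\VCR=4(m_4-m_3^2-1)(p+1)/n .
\]

The full-sibling simulations of \cite{JWX} use families of size one or two with equal probability. The eigenvalues of $K_1$ are then asymptotically uniform on $\{0,1,2\}$, and $\kappa^2\to2/9$. So $\Tr\Sigma_1$ is not efficiently estimable in that design when $p\asymp n$. For small $p/n$, the minimax relative loss near $(0,\Id)$ is about $2p/n$.

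Parameters of an eigenvalue decay model are locally smooth functions of finitely many moments, wherever the moment map has a nonsingular Jacobian. The next result treats such a parameter as a functional on $\cP$. It does not require common eigenvectors.

\begin{cor}\label{cor}
Suppose Assumption~\ref{ass} holds, $p\ge3$, $p/n\to0$ and $\Sigma\in\cP$. Let $\mu$ be a fixed vector of spectral moments divided by $p$, and let $\hat\mu$ be formed from the estimators $T_1$. Suppose $\mu(\Sigma)$ converges, $g$ is real-valued and continuously differentiable near the limit, and $\theta=g(\mu)$ satisfies $np\,\ip{\nabla\theta}{\cI^{-1}\nabla\theta}\to v$. Then $\sqrt{np}\,(g(\hat\mu)-\theta)\to N(0,v)$ in distribution.
\end{cor}

\section{Background}\label{sec:back}

\subsection{Hermite expansions}

Let $\cL_\Delta=\frac12\ip{\cK(\Delta)}{\partial_y^2}$. For a symmetric $j$-tensor $M$ on $\R^{np}$, put
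\[
I_j(M)=e^{-\cL_\Sigma}\ip M{y^{\otimes j}},\qquad |M|_\Sigma=|(\Omega^{1/2})^{\otimes j}M|.
\]
For fixed $j$, the norms $|\cdot|_\Sigma$ and $|\cdot|$ are uniformly equivalent on $\cP$. Every $T\in L^2(P_\Sigma)$ has an orthogonal expansion $T=\sum_jI_j(M_j)$, and $\E_\Sigma I_j(M)^2=j!\,|M|_\Sigma^2$; see \cite{Jan}. The kernels $M_j=M_j(\Sigma)$ are determined by
\[
\E_\Sigma T(y+v)=\sum_j\ip{M_j}{v^{\otimes j}}.
\]
The left side is real-analytic in $(v,\Sigma)$ near any $\Sigma$ at which $T\in L^2$. It satisfies the heat equation $\partial_\Delta=\cL_\Delta$, with $\cL_\Delta$ acting on $v$. Comparing coefficients gives
\begin{equation}\label{eq:heat}
\partial_\Delta\E_\Sigma T=\ip{M_2}{\cK(\Delta)},\qquad DM_2=\sC M_4,\qquad\text{where }(\sC S)\Delta=6\,S\cdot\cK(\Delta).
\end{equation}
The dot contracts two indices. Assumption~\ref{ass} gives $|\cK(\Delta)|\asymp\sqrt n\,|\Delta|$. Hence $|\sC S|\le C\sqrt n\,|S|$, and the eigenvalues of $\cI$ lie in $[cn,Cn]$.

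Writing $b=\E_\Sigma T-\psi$ for the bias, we have
\begin{equation}\label{eq:mse}
\E_\Sigma(T-\psi)^2\ge b^2+2|M_2|_\Sigma^2+24|M_4|_\Sigma^2 .
\end{equation}
To control the bias we use the density $w_\tau(t)=\tau^{-1}\cos^2(\pi t/2\tau)$ on $[-\tau,\tau]$. For any $C^1$ function $b(t)$, integrating by parts and completing the square gives
\begin{equation}\label{eq:bias}
\int(b^2+2b')\,w_\tau\ge-\int (w_\tau')^2/w_\tau=-\pi^2/\tau^2 .
\end{equation}

We also use the following standard facts \cite{Ver}. For a standard Gaussian vector $\xi$,
\[
P(|\xi^TA\xi-\Tr A|>t)\le2\exp\{-c\min(t^2/|A|^2,\,t/\|A\|)\}.
\]
The norm of a symmetric $m\times m$ matrix is at most twice the largest absolute value of its quadratic form on a fixed set of at most $9^m$ unit vectors. We call the combination of these two facts the \emph{net bound}.

\subsection{The optimal weights}

Let $\cV=\cK(\bS)$, and let $\cZ$ be its orthogonal complement among symmetric $np\times np$ matrices. Thus $Z\in\cZ$ exactly when $y^TZy$ has mean zero for all $\Sigma$. Let $\Pi$ be the orthogonal projection onto $\cW\otimes\R^{p\times p}$. On symmetric matrices it is the projection onto $\cV$.

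Let $K^1,\dots,K^k\in\cW$ be the dual basis, with $\Tr K^rK_s=\delta_{rs}$, and put $\sN_0h=\sum_rK^r\otimes h_r$. By \eqref{eq:N}, $\Pi\sN_\Sigma=\sN_0$. Define three functions of $\Sigma$:
\[
u=\cI^{-1}\nabla\psi,\qquad N=\sN_\Sigma\nabla\psi,\qquad z=N-\sN_0\nabla\psi\in\cZ .
\]
Then $\Omega N\Omega=\frac12\cK(u)$ and $2|N|_\Sigma^2=\VCR$. By \eqref{eq:heat}, every estimator satisfies
\begin{equation}\label{eq:first}
2\ip{M_2}N_\Sigma=\VCR+\partial_ub,\qquad 2|M_2|_\Sigma^2=\VCR+2\partial_ub+2|M_2-N|_\Sigma^2 .
\end{equation}
Finally, let $\psi_m=\nabla^m\psi/m!$.

\begin{lem}\label{lem:reg}
The following bounds hold for $\Sigma,\Sigma'\in\cP$.
\begin{enumerate}
\item[(a)] $\|\sN_\Sigma\|\le Cn^{-1/2}$ and $\|\sN_\Sigma-\sN_0\|\le C\kappa n^{-1/2}$.
\item[(b)] Let $(F,s)$ be one of $(u,\sqrt p/n)$, $(N,\sqrt\gamma)$ and $(z,\kappa\sqrt\gamma)$. Then $|\partial_\Delta^jF|\le Cs\|\Delta\|^j$ for $j=0,1,2$. Also $|DF|\le Cs\sqrt p$ and $|DF(\Sigma)-DF(\Sigma')|\le Cs\sqrt p\,\|\Sigma-\Sigma'\|$.
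\item[(c)] For $m\ge1$, $|\psi_m|\le Cp^{m/2}$ and $|\psi_m(\Sigma)-\psi_m(\Sigma')|\le Cp^{m/2}\|\Sigma-\Sigma'\|$.
\end{enumerate}
\end{lem}

\begin{proof}
The maps $n^{-1/2}\cK$, its adjoint, $n\cI^{-1}$, and left and right multiplication by $\Omega^{-1}$ are bounded operators between Euclidean spaces. This bounds $\sN_\Sigma$. The components of $\nabla\psi$ arise by applying bounded multiplications to $\Id_p$, and $|\Id_p|=\sqrt p$.

Differentiating a chain of these operators in direction $\Delta$ gives a bounded number of such chains. Each contains one multiplication by $\cK(\Delta)$ or by some $\Delta_r$, which has norm at most $C\|\Delta\|$. If we instead sum squares over $\Delta=e_a$, that multiplication costs a factor $C\sqrt p$, because
\begin{equation}\label{eq:squares}
\sum_a\cK(e_a)^2=\frac{p+1}2\sum_rK_r^2\otimes\Id_p,\qquad \sum_a(e_a)_r^2=\frac{p+1}2\Id_p .
\end{equation}
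Since $\cP$ is convex, this proves (b) for $u$ and $N$.

By \eqref{eq:kappa}, left or right multiplication by $K_r$ sends a unit vector of $\cW$ to within $C\kappa$ of $\cW$. These multiplications are self-adjoint, so their commutators with $\Pi$ have norm at most $C\kappa$. The same follows for multiplication by $\Omega$, and hence by $\Omega^{-1}$. For multiplication by $\cK(\Delta)$, both bounds of the preceding paragraph gain a factor $\kappa$ on passing to the commutator. Now $\sN_\Sigma h$, $N$ and the derivatives of $N$ are sums of products of these multiplications applied to elements of $\cV$. Commuting $\Id-\Pi$ through the products proves the bounds that involve $\kappa$.

For (c), the degree $m$ Taylor term of $\psi$ is a bounded sum of expressions $\Tr(B_1\Delta_{r_1}\cdots B_m\Delta_{r_m})$, where the $B_i$ are words in $\Sigma$. Its coefficient tensor is an orthogonal projection of a rearrangement of $B_1\otimes\dots\otimes B_m$, which has norm $\prod_i|B_i|\le Cp^{m/2}$. Telescoping gives the Lipschitz bound.
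\end{proof}

Given $\Sigma^0\in\cP$ and $\epsilon\in(0,1]$, we shall use the point $\Sigma^1=(1-\frac\epsilon{2L})\Sigma^0+\frac\epsilon{2L}(\Id,\dots,\Id)$. The operator-norm ball of radius $\epsilon/(4L)$ about $\Sigma^1$ lies in $\cP(\Sigma^0,\epsilon)$.

\section{Proof of main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:anova}(a)}

We may assume that the supremum is finite. The set $\mathcal O(\Sigma^0,\epsilon)$, its subset of commuting tuples, and the functions $\psi,\VCR,\VA$ are rotation invariant. Replacing $T$ by the Haar average $\int T(YO)\,dO$ does not increase the supremum, so we take $T$ invariant.

Call matrices of the form $W\otimes\Id_p$ \emph{scalar}, and let $M^\circ$ be the component of $M$ orthogonal to them. Invariance makes $M_2$ equivariant. So for a skew $p\times p$ matrix $J$, \eqref{eq:heat} gives
\[
[\Id_n\otimes J,M_2]=(\sC M_4)[J,\Sigma].
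\]
Sum the squared norms over an orthonormal basis of skew matrices. The right side is at most $Cn|M_4|^2$. For a $p\times p$ matrix $B$ we have $-\sum_J[J,[J,B]]=(p-1)B+B^T-(\Tr B)\Id_p$, so the left side is at least $(p-2)|M_2^\circ|^2$. Therefore
\begin{equation}\label{eq:inv}
|M_2^\circ|^2\le C\gamma^{-1}|M_4|_\Sigma^2 .
\end{equation}

Let $A$ be the scalar matrix that attains $\VA$. Both $y^TAy$ and $y^TNy$ are unbiased, so $A-N\in\cZ$ and
\begin{equation}\label{eq:gap}
\Lambda:=\VA-\VCR=2|A-N|_\Sigma^2 .
\end{equation}
Write $\Omega A\Omega=\frac12\cK(u')+F$ with $F\in\cZ$. Then $|u'|\le C\sqrt p/n$. Since $\Omega N\Omega\in\cV$, we have $|F|\le C\sqrt\Lambda$. Optimality of $A$ says that $\Omega A\Omega$ is orthogonal to the scalar elements of $\cZ$. As $\Pi$ commutes with the projection onto scalar matrices, it follows that $F=F^\circ$. Hence $\partial_{u'}\psi=\ip A{\cK(u')}=\VA$, and by \eqref{eq:heat},
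\begin{equation}\label{eq:second}
2\ip{M_2}A_\Sigma=\VA+\partial_{u'}b+2\ip{M_2^\circ}F .
\end{equation}

For $\lambda\in[0,1]$, put $N_\lambda=(1-\lambda)N+\lambda A$ and $u_\lambda=(1-\lambda)u+\lambda u'$. Then $2|N_\lambda|_\Sigma^2=\VCR+\lambda^2\Lambda$. By \eqref{eq:first} and \eqref{eq:second},
\[
2|M_2|_\Sigma^2\ge4\ip{M_2}{N_\lambda}_\Sigma-2|N_\lambda|_\Sigma^2
=\VCR+(2\lambda-\lambda^2)\Lambda+2\partial_{u_\lambda}b+4\lambda\ip{M_2^\circ}F .
\]
By \eqref{eq:inv}, the last term is at least $-24|M_4|_\Sigma^2-C_0\lambda^2\Lambda/\gamma$. Take $\lambda=(1+C_0/\gamma)^{-1}$ and use \eqref{eq:mse} to obtain
\[
\E_\Sigma(T-\psi)^2-\VCR-\lambda\Lambda\ge b^2+2\partial_{u_\lambda}b .
\]

The vector field $u_\lambda$ is smooth and has length at most $C\sqrt p/n$. Its integral curve through $\Sigma^1$ therefore stays in $\cP(\Sigma^0,\epsilon)$ for $|t|\le\tau=c\epsilon n/\sqrt p$. Averaging along the curve with \eqref{eq:bias} proves the bound.

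If the components of $\Sigma^0$ commute, take them diagonal. The field $u_\lambda$ is equivariant under diagonal sign matrices, so the curve stays diagonal. \qed

\subsection{Proof of Theorem \ref{thm:main}(a)}

First consider the same design with two traits. Let $a$ be the largest value of $\sqrt n\,|z|$ over the functionals $\Tr\sigma_r$ and the bivariate parameters $\sigma\in\cP$. Since $\Omega N\Omega\in\cV$, the matrix $\Omega(K^r\otimes\Id_2)\Omega$ lies within $Ca/\sqrt n$ of $\cV$. Using $\Id_n=\sum_r(\Tr K_r)K^r$, we get
\[
|(\Id-\Pi)\,\cK(\sigma)^2|\le Ca\sqrt n\qquad(\sigma\in\cP).
\]
The set $\cP$ contains a ball of radius $1/2$. Taking second differences gives the same bound for $\cK(\Delta)\cK(\Delta')+\cK(\Delta')\cK(\Delta)$ whenever $\|\Delta\|,\|\Delta'\|\le1$. Let $E_{ij}$ be the matrix units. Choose $\Delta$ to be $E_{11}$ in component $r$, and $\Delta'$ to be $E_{12}+E_{21}$ in component $s$. The matrix is then $K_rK_s\otimes E_{12}+K_sK_r\otimes E_{21}$. Hence $\kappa\le Ca$.

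Fix $r$ and $\sigma$ attaining $a$. Let $\Sigma^0$ be block diagonal, with $\lfloor p/3\rfloor$ copies of $\sigma$ and the value $(0,\dots,0,1)$ on each remaining trait. The information operator preserves each diagonal block, so $z(\Sigma^0)$ is block diagonal. It has norm $a/\sqrt n$ on each copy of $\sigma$, and vanishes on the remaining traits, of which there are at least $p/3$. Therefore $|z(\Sigma^0)^\circ|\ge c\kappa\sqrt\gamma$.

By Lemma~\ref{lem:reg}(b), this bound persists on $\cP(\Sigma^0,\epsilon)$, with $c/2$ in place of $c$, for a small constant $\epsilon$. By rotation it holds on $\mathcal O(\Sigma^0,\epsilon)$. Since $(N-A)^\circ=z^\circ$, \eqref{eq:gap} gives $\Lambda\ge c\kappa^2\gamma$ on that set. Also $\lambda\ge c\gamma$ when $p\le Ln$. Theorem~\ref{thm:anova}(a) now gives the claim.

If $k=2$, repeat the argument with one trait in place of two, and with $r=1$ only. The coefficient of $\sigma_1\sigma_2$ in $\Omega K^1\Omega$ is $2K_1K^1$. Here $K^1=K_1'/|K_1'|^2$, where $K_1'$ is the traceless part of $K_1$. So $\dist(K_1K^1,\cW)\ge c\kappa/\sqrt n$, and again $\kappa\le Ca$. The resulting $\Sigma^0$ is diagonal. \qed

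\subsection{Two constructions}

We first build an unbiased estimator with fixed weights. The plug-in estimator based on $\hat\Sigma_0=(Y^TK^rY)_r$ has a large bias, but a small change in its coefficients removes it. Let $\Sym$ denote symmetrization of a tensor.

\begin{lem}\label{lem:poly}
For $n\ge n_0$ and any $p$, there is a polynomial $T_0(y)$ whose kernels at every $\Sigma\in\cP$ are
\[
M_0=\psi(\Sigma),\qquad M_2=\sN_0\nabla\psi(\Sigma),\qquad M_{2m}=\mathsf J_m\psi_m(\Sigma)\quad(2\le m\le\deg q),
\]
all others being zero. The linear maps $\mathsf J_m$ do not depend on $\Sigma$, and $\|\mathsf J_m-\Sym\sN_0^{\otimes m}\|\le Cn^{-1-m/2}$.
\end{lem}

\begin{proof}
Give polynomials on a Euclidean space the Fischer inner product $(F(\partial)F')(0)$. For polynomials on $\bS$, use the Euclidean structure $\ip\Delta{\Delta'}_0=\frac12\ip{\cK(\Delta)}{\cK(\Delta')}$. The adjoint of $\partial_\Delta$ is multiplication by $\ip\cdot\Delta_0$. The adjoint of $\cL_\Delta$ is multiplication by $\frac12y^T\cK(\Delta)y=\ip{\hat\Sigma_0}\Delta_0$.

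Call a polynomial $h(y)$ harmonic if $\cL_\Delta h=0$ for all $\Delta$. For $F$ a polynomial on $\bS$ and $h$ harmonic, define
\[
\mathfrak m(F\otimes h)=F(\hat\Sigma_0)\,h ,
\]
and extend linearly. We work in degrees $2\deg F+\deg h\le2\deg q$. The harmonic polynomials are the orthogonal complement of the ideal generated by the quadrics $y^T\cK(\Delta)y$. Induction on the degree shows that $\mathfrak m$ is onto.

We claim that $\|\mathfrak m^*\mathfrak m-\Id\|\le C/n$. The inner product of two homogeneous polynomials of degree $l$, with coefficient tensors $S$ and $S'$, is $\sum_\pi\ip{\pi S}{S'}$, summed over permutations of the $l$ slots. If $F$ is homogeneous of degree $j$, the tensor of $\mathfrak m(F\otimes h)$ has $j$ pairs of slots with values in $\cV$, and is harmonic in the other slots. There are three kinds of permutation.
\begin{itemize}
\item Those that match the pairs of $S$ with the pairs of $S'$ sum to the inner product of the preimages. This is because $\sqrt2\,\sN_0$ is an isometry for the dual of $\ip\cdot\cdot_0$.
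\item If a pair of one tensor falls entirely in harmonic slots of the other, the term is zero.
\item Otherwise a pair of $S$ and a pair of $S'$ share exactly one slot. The term is then at most $\|\Pi_{12}\Pi_{23}\|\,|S|\,|S'|$, where $\Pi_{ij}$ applies $\Pi$ to slots $i,j$. An orthonormal basis $(W_i)$ of $\cW$ has $\|W_i\|\le Cn^{-1/2}$, so $\|\Pi_{12}\Pi_{23}\|\le\sum_{i,j}\|W_iW_j\|\le C/n$.
\end{itemize}
These estimates apply equally to sums of tensors with the same number of pairs, so the claim follows. In degrees at most two the third case does not occur, and $\mathfrak m$ is an isometry.

So $\mathfrak m$ is invertible for $n\ge n_0$, and $\mathsf J=(\mathfrak m^*)^{-1}$ satisfies $\|\mathsf J-\mathfrak m\|\le C/n$. The map $\mathfrak m$ intertwines the two multiplications above. Taking adjoints gives $\cL_\Delta\mathsf J=\mathsf J(\partial_\Delta\otimes\Id)$. Set $T_0=\mathsf J(\psi\otimes1)$. Then $e^{\cL_\Sigma}T_0=\mathsf J(\psi(\Sigma+\cdot)\otimes1)$, and the homogeneous parts of this polynomial give the kernels at $\Sigma$.
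\end{proof}

To estimate the weights without creating bias, we need two independent pieces of the data. A crossed design may have no independent groups of individuals, so we use random subspaces. Let $\omega$ denote auxiliary randomness independent of $Y$. A projection $Q$ on $\R^n$ acts on $\R^{np}$ as $Q\otimes\Id_p$, and a $j$-tensor $S$ is \emph{supported on $Q$} if $Q^{\otimes j}S=S$.

\begin{lem}\label{lem:split}
There is a constant $\delta_0>0$ with the following property. For $0<\delta\le\delta_0$ and $n\ge n_0(\delta)$, there are orthogonal projections $P,Q$ on $\R^n$ and an operator $\sH$ on $\cZ$, all functions of $\omega$, such that:
\begin{enumerate}
\item[(a)] Given $\omega$, the matrices $PY$ and $QY$ are independent under every $\Sigma$.
\item[(b)] The ranks are $\lfloor\delta n\rfloor$ for $P$ and at least $n/2$ for $Q$. The compressions of the design to their ranges satisfy Assumption~\ref{ass}, with constants $C_\delta$ and $2L$ respectively.
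\item[(c)] $\E_\omega|S-Q^{\otimes j}S|^2\le Cj\delta|S|^2$ for every fixed $j$-tensor $S$.
\item[(d)] $\|\sH\|\le2$. For fixed $Z\in\cZ$, the matrix $\sH Z$ is supported on $Q$, $\E_\omega\sH Z=Z$, and $\E_\omega|\sH Z-Z|^2\le C\delta|Z|^2$.
\item[(e)] If $p\le Ln$, there is a $\cP$-valued function $\tilde\Sigma$ of $(\omega,PY)$ with $\E\|\tilde\Sigma-\Sigma\|^4\le C_\delta\gamma^2$ for all $\Sigma\in\cP$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $m=\lfloor\delta n\rfloor$, let $\Xi$ be an $n\times m$ standard Gaussian matrix, and put $A=[K_1\Xi,\dots,K_k\Xi]$. Let $P$ project onto $\operatorname{col}(\Xi)$ and $Q$ onto $\operatorname{col}(A)^\perp$. Then $PK_rQ=0$ for every $r$, which gives (a).

We have $\E A^TA=(\Tr K_rK_s)_{r,s}\otimes\Id_m\succeq n/L$. For a unit vector $x$, the vector $Ax$ is Gaussian with bounded covariance. By the net bound, $A^TA\succeq n/(2L)$ outside an event of probability $2\cdot9^{km}e^{-cn}$. This tends to zero if $\delta_0$ is small.

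Next, $\E|\Xi^TK\Xi|^2\ge m^2|K|^2$ for symmetric $K$. By the Gaussian Poincar\'e inequality $\Var f\le\E|\nabla f|^2$, each $\ip{\Xi^TK_r\Xi}{\Xi^TK_s\Xi}$ has variance $O(n^4)$. So with probability tending to one, $|\Xi^TK\Xi|^2\ge m^2|K|^2/2$ for all $K\in\cW$, and $\|\Xi\|\le3\sqrt n$. Let $\omega$ be $\Xi$ conditioned on these three events. Their intersection has probability at least $1/2$ for $n\ge n_0(\delta)$.

For $K\in\cW$ we have $|PKP|\ge|\Xi^TK\Xi|/\|\Xi\|^2\ge c\delta|K|$. Also $|K-QKQ|^2\le2km\|K\|^2\le C\delta|K|^2$. This gives (b). Since $\Id-Q\preceq(2L/n)AA^T$, we have $\E_\omega(\Id-Q)\preceq C\delta\Id$, which gives (c).

For (d), let $\Pi_\omega$ be the orthogonal projection of $\cZ$ onto its elements supported on $Q$. If $Z\in\cZ$ and $B\in\cV$, then $\ip{QZQ}{QBQ}=\ip{QZQ-Z}B$ and $|QBQ|\ge c|B|$. So the projection of $QZQ$ onto $Q\cV Q$ has norm at most $C|Z-QZQ|$. Subtracting it from $QZQ$ gives an element of $\cZ$ supported on $Q$. Hence $|Z-\Pi_\omega Z|\le C|Z-QZQ|$. By (c), $\bar\Pi=\E_\omega\Pi_\omega\succeq(1-C\delta)\Id$, and $\sH=\Pi_\omega\bar\Pi^{-1}$ has the stated properties.

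For (e), let $(K_P^r)$ be the dual basis of $(PK_rP)$, so that $\|K_P^r\|\le C_\delta/n$. Then $Y^TK_P^rY$ is unbiased for $\Sigma_r$. By the net bound, its error exceeds $t$ in operator norm with probability at most $2\cdot9^p\exp\{-c_\delta n\min(t,t^2)\}$. Clip its eigenvalues to the interval that defines $\cP$. This at most doubles the error.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main}(b), Corollary \ref{cor} and Theorem \ref{thm:anova}(b)}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Take $\delta=\delta_0$ and define
\[
T_1=T_0+\E_\omega\big[y^T\{\sH z(\tilde\Sigma)\}y\big].
\]
Given $(\omega,PY)$, the bracket is a fixed quadratic form in $QY$ whose matrix lies in $\cZ$. It has mean zero, so $T_1$ is unbiased. Since $\E_\omega\sH=\Id$,
\[
T_1=T_0+I_2(z(\Sigma))+\E_\omega\big[y^T\sH\{z(\tilde\Sigma)-z(\Sigma)\}y\big].
\]
By Jensen's inequality and the same conditioning, the last term has $L^2$ norm at most $C(\E|z(\tilde\Sigma)-z(\Sigma)|^2)^{1/2}\le C\kappa\gamma$. Lemmas~\ref{lem:reg} and~\ref{lem:poly} give
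\[
|\mathsf J_m\psi_m-\Sym\sN_\Sigma^{\otimes m}\psi_m|\le C(\kappa+n^{-1})\gamma^{m/2}\qquad(m\ge2).
\]
Therefore
\begin{equation}\label{eq:T1}
\Big\|T_1-\psi-\sum_{m\ge1}I_{2m}(\Sym\sN_\Sigma^{\otimes m}\psi_m)\Big\|_2\le C(\kappa+n^{-1})\gamma .
\end{equation}

Let $\phi_\Sigma$ be the density of $y$, and let $\mathcal B$ be the span of the ratios $\partial_{\Delta_1}\cdots\partial_{\Delta_m}\phi_\Sigma/\phi_\Sigma$ with $1\le m\le\deg q$. By the heat equation, such a ratio equals $I_{2m}(\Sym\bigotimes_i\sN_\Sigma\cI\Delta_i)$. So the sum in \eqref{eq:T1} lies in $\mathcal B$.

The inner products of an unbiased estimator with these ratios are the derivatives of $\psi$. By analyticity this holds at boundary points of $\cP$ as well. All unbiased estimators of finite variance thus have the same projection onto $\mathcal B$, and $V_*$ is at least its squared norm. Hence $\Var_\Sigma T_1-V_*\le\dist(T_1-\psi,\mathcal B)^2$, and \eqref{eq:T1} completes the proof.
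\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By \eqref{eq:T1}, $\|T_1-\psi-I_2(N)\|_2=O(\gamma)=o(\sqrt\gamma)$ for each coordinate. So
\[
\sqrt{np}\,(g(\hat\mu)-\theta)=\sqrt{np}\,I_2(\sN_\Sigma\nabla\theta)+o_P(1).
\]
The variance of this quadratic form tends to $v$. By \eqref{eq:N}, the operator norm of its matrix is at most $Cn^{-1/2}$ times the Frobenius norm. Lindeberg's theorem therefore applies after diagonalization.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:anova}(b)]
Let $\nu=(p^{-1}\Tr\Sigma_s\Sigma_t)_{s,t}$. For symmetric $W$,
\[
p^{-1}|W\otimes\Id_p|_\Sigma^2=\sum_{s,t}\nu_{st}\Tr(WK_sWK_t).
\]
This form is linear in $\nu$ and uniformly equivalent to $|W|^2$. So the optimal scalar matrix $A=A(\nu)$ satisfies $|A(\nu)-A(\nu')|\le C\sqrt\gamma\,|\nu-\nu'|$ on the compact set of attainable values of $\nu$.

Take $\delta=\delta_0$ and apply Lemma~\ref{lem:poly} to $PY$. This estimates each $\Tr\Sigma_s\Sigma_t$ without bias and with variance $O(\gamma+\gamma^2)$. Divide by $p$ and move to a nearest attainable value $\tilde\nu$. Since $p\ge n$, we get $\E|\tilde\nu-\nu|^2\le C/n^2$. Put
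\[
T_3=\Tr(Y^TK^rY)+\E_\omega\big[y^T\sH\{A(\tilde\nu)-K^r\otimes\Id_p\}y\big].
\]
As for $T_1$, this estimator is unbiased, and $\|T_3-y^TA(\nu)y\|_2\le C\sqrt\gamma/n$. The claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}

\subsubsection{The cost of a derivative}

Call a linear map $B$ from $\bS$ to symmetric $np\times np$ matrices \emph{compatible} if $\ip{B\Delta}{\cK(\Delta')}$ is symmetric in $(\Delta,\Delta')$. The map $\sC S$ is compatible for every symmetric $4$-tensor $S$.

The range of $\sN_\Sigma$ and the space $\cZ$ are orthogonal complements for $\ip\cdot\cdot_\Sigma$. Write $A=A^\parallel+A^\perp$ for the corresponding decomposition, and define
\[
\cE_\Sigma(B)=\sum_a\big(|(Bf_a)^\parallel|_\Sigma^2+2|(Bf_a)^\perp|_\Sigma^2\big)
=2\sum_a|Bf_a|_\Sigma^2-\tfrac12\sum_{a,a'}\ip{Bf_a}{\cK(f_{a'})}^2 .
\]
The first expression shows that $\cE_\Sigma(B)\asymp|B|^2/n$. The second depends on $\Sigma$ only through $\Omega$ and $\cI^{-1}$. It shows that $\cE_\Sigma(B)=n^{-1}\ip B{\mathsf E_\Sigma B}$ for a bounded self-adjoint operator with $\|\mathsf E_\Sigma-\mathsf E_{\Sigma'}\|\le C\|\Sigma-\Sigma'\|$.

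We have $\partial_\Delta N=\sN_\Sigma(\nabla^2\psi\,\Delta)+(\partial_\Delta\sN_\Sigma)\nabla\psi$, and the second term lies in $\cZ$. Hence
\begin{equation}\label{eq:energy}
\cE_\Sigma(DN)=V_2+\Gamma .
\end{equation}
By Lemma~\ref{lem:reg}, both $V_2$ and $\Gamma$ are $O(\gamma^2)$ and are $C\gamma^2$-Lipschitz in operator norm.

\begin{lem}\label{lem:lift}
If $\gamma\le c$ and $B$ is compatible, then $\sC S=B$ has a symmetric solution $S$. The minimum of $24|S|_\Sigma^2$ over such solutions is $(1+O(\gamma))\,\cE_\Sigma(B)$.
\end{lem}

\begin{proof}
Whiten by $\Omega^{1/2}$. The matrices $A_a=2^{-1/2}\Omega^{-1/2}\cK(f_a)\Omega^{-1/2}$ are orthonormal. By \eqref{eq:squares} and $\cI\succeq cn$, they satisfy $\sum_aA_a^2\preceq C\gamma\Id$.

Consider the map $\mathsf G:S\mapsto(S\cdot A_a)_a$. It takes values in the space of families $(B_a)$ of symmetric matrices for which $\ip{B_a}{A_{a'}}$ is symmetric. Its adjoint is $(B_a)\mapsto\Sym\sum_aA_a\otimes B_a$. Of the $24$ permutations of four slots, four fix both pairs, four exchange them, and sixteen mix them. Thus
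\[
24\Big|\Sym\sum_aA_a\otimes B_a\Big|^2=4\sum_a|B_a|^2+4\sum_{a,a'}\ip{B_a}{A_{a'}}^2+16\sum_{a,a'}\ip{A_{a'}B_a}{A_aB_{a'}} .
\]
By Cauchy--Schwarz, the last sum is at most $\sum_{a,a'}|A_{a'}B_a|^2\le C\gamma\sum_a|B_a|^2$ in absolute value. So, up to $O(\gamma)$ in operator norm, $\mathsf G\mathsf G^*$ equals $1/3$ on parallel parts and $1/6$ on perpendicular parts. In particular $\mathsf G$ is onto.

The equation $\sC S=B$ reads $\mathsf GS=(B_a)/(6\sqrt2)$, with $B_a=\Omega^{1/2}(Bf_a)\Omega^{1/2}$. Its minimal solution has
\[
24|S|^2=\frac{24}{72}\ip{(B_a)}{(\mathsf G\mathsf G^*)^{-1}(B_a)}=(1+O(\gamma))\sum_a\big(|B_a^\parallel|^2+2|B_a^\perp|^2\big).\qedhere
\]
\end{proof}

Combine \eqref{eq:heat}, \eqref{eq:mse}, \eqref{eq:first} and Lemma~\ref{lem:lift}. With $R=M_2-N$, every estimator satisfies
\begin{equation}\label{eq:master}
\E_\Sigma(T-\psi)^2\ge\VCR+b^2+2\partial_ub+2|R|_\Sigma^2+(1-C\gamma)\,\cE_\Sigma(DN+DR).
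\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:exact}(a)]
If $T$ is unbiased, then $R$ takes values in $\cZ$, so $\cE_\Sigma(DN+DR)\ge V_2$. Thus \eqref{eq:master} gives $V_*\ge\VCR+V_2-C\gamma^3$.

Conversely, fix $\Sigma$ and modify the expansion of $T_0$ at $\Sigma$. Replace $M_2$ by $N$, and $M_4$ by the minimal solution of $\sC S=\sN_\Sigma\nabla^2\psi$. Under $\Sigma+\Delta$, the mean of $I_2(M)$ is $\ip M{\cK(\Delta)}$, and the mean of $I_4(S)$ is $\frac12\ip{(\sC S)\Delta}{\cK(\Delta)}$. By \eqref{eq:N} neither mean changes, so the new estimator is unbiased. Its variance at $\Sigma$ is $\VCR+V_2+O(\gamma^3)$.
\end{proof}

\subsubsection{The lower bound}

\begin{proof}[Proof of Theorem \ref{thm:exact}(c)]
We may assume that the risk of $T$ is bounded on $\cP(\Sigma^0,\epsilon)$, and we may decrease $\epsilon$. We average \eqref{eq:master} over a prior.

Let $\zeta$ be standard Gaussian on $\bS$, and choose $C_1$ with $P(\|\zeta\|\le C_1\sqrt p)\ge1/2$. Reweight its density by $\chi^2$, where $\chi=\min\{1,(2-\|\zeta\|/(C_1\sqrt p))_+\}$. The new density has score $-\zeta+2\nabla\chi/\chi$. Since $|\nabla\chi|\le C$, its Fisher information matrix is at most $C\Id$. Rescaling and translating gives a Lipschitz density $w$, supported within $\epsilon/(8L)$ of $\Sigma^1$ in operator norm, with
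\[
\int\nabla w\,\nabla w^T/w\preceq Cp\,\epsilon^{-2}\Id .
\]

Let $\Phi_t$ be the flow of $u$, and let $\tau=c\epsilon n/\sqrt p$. By Lemma~\ref{lem:reg}(b), $|u|$ and $\|Du\|$ are at most $C\sqrt p/n$. So for $|t|\le\tau$, the flow keeps the support of $w$ inside $\cP(\Sigma^0,\epsilon)$, and $\|D\Phi_t-\Id\|\le C\epsilon$. Draw $\xi\sim w$ and $t\sim w_\tau$ independently, and put $\Sigma=\Phi_t(\xi)$. In the rest of this proof $\E$ denotes the prior mean. By \eqref{eq:bias},
\[
\E(b^2+2\partial_ub)\ge-C\gamma^2/(\epsilon^2p).
\]

Now expand $\cE_\Sigma(DN+DR)=\cE_\Sigma(DN)+2\cE_\Sigma(DN,DR)+\cE_\Sigma(DR)$. Put $B^1=\mathsf E_{\Sigma^1}DN(\Sigma^1)$, so that $|B^1|\le C\gamma\sqrt n$. The Lipschitz bounds on $\mathsf E_\Sigma$ and $DN$, and the bound on $D\Phi_t$, give
\[
\big|\cE_\Sigma(DN,DR)-n^{-1}\ip{B^1}{D(R\circ\Phi_t)(\xi)}\big|\le C\epsilon\gamma\,\cE_\Sigma(DR)^{1/2}.
\]
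Integration by parts in $\xi$ gives
\[
n^{-1}\big|\E\ip{B^1}{D(R\circ\Phi_t)}\big|=n^{-1}\big|\E\ip{B^1\nabla\log w}{R}\big|\le C\epsilon^{-1}\gamma^{3/2}\big(\E|R|_\Sigma^2\big)^{1/2}.
\]
The terms $\cE_\Sigma(DR)$ and $2|R|_\Sigma^2$ in \eqref{eq:master} absorb these two errors, at costs $C\epsilon^2\gamma^2$ and $C\epsilon^{-2}\gamma^3$. By \eqref{eq:energy} and part (a), the prior mean of $\E_\Sigma(T-\psi)^2-V_*-\Gamma$ is at least
\[
-C\gamma^2\big\{\epsilon^2+\epsilon^{-2}(\gamma+p^{-1})\big\}.
\]
Choose first $\epsilon$ and then $\gamma_0$ small.
\end{proof}

\subsubsection{The upper bound}

\begin{proof}[Proof of Theorem \ref{thm:exact}(b)]
Fix $\delta\le\delta_0$, and write $M(\Sigma)=\mathsf J_2\psi_2(\Sigma)$ for the fourth kernel of $T_0$. Given $(\omega,PY)$, let $S$ minimize $|M(\tilde\Sigma)+S|_{\tilde\Sigma}$ over the symmetric $4$-tensors supported on $Q$ that satisfy
\begin{equation}\label{eq:constraint}
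\sC S=\sH\,Dz(\tilde\Sigma).
\end{equation}
The right side takes values in $\cZ$, so it is compatible. The constraint is therefore feasible, by Lemma~\ref{lem:lift} for the design compressed to the range of $Q$. Let $\tilde I_j$ denote $I_j$ formed at $\tilde\Sigma$, and define
\[
T_2=T_0+\E_\omega U,\qquad U=\tilde I_2(\sH z(\tilde\Sigma))+\tilde I_4(S).
\]
With $\Delta=\Sigma-\tilde\Sigma$ we have $e^{-\cL_{\tilde\Sigma}}=e^{-\cL_\Sigma}e^{\cL_\Delta}$. Hence
\begin{equation}\label{eq:U}
U=I_2\big(\sH\{z(\tilde\Sigma)+Dz(\tilde\Sigma)\Delta\}\big)+I_4(S).
\end{equation}
There is no constant term, because $\sH$ takes values in $\cZ$. Given $(\omega,PY)$, this is a centered polynomial in $QY$. So $T_2$ is unbiased.

Put $\rho=\gamma\,(C\sqrt\delta+C_\delta\sqrt\gamma)$, with constants that may grow from line to line. By Taylor's theorem and Lemma~\ref{lem:reg}(b), the braces in \eqref{eq:U} differ from $z(\Sigma)$ by at most $C\sqrt\gamma\,\|\Delta\|^2$. The terms of $T_0$ of order six and higher have $L^2$ norm $O(\gamma^{3/2})$. Using $\E_\omega\sH=\Id$ and Jensen's inequality, we obtain
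\[
\|T_2-\psi-I_2(N)\|_2\le\|I_4(M(\Sigma)+S)\|_2+\rho .
\]
By Lemma~\ref{lem:split}(c), we may replace $M(\Sigma)$ by $Q^{\otimes4}M(\Sigma)$ at cost $C\sqrt\delta\,\gamma$. We then condition on $(\omega,PY)$ to compute the norm, and undo the replacement. This gives
\begin{equation}\label{eq:T2}
\|T_2-\psi-I_2(N)\|_2\le\big(24\,\E|M(\Sigma)+S|_\Sigma^2\big)^{1/2}+\rho .
\end{equation}

It remains to exhibit a good competitor for $S$. Choose $S^*$ so that $M(\Sigma)+S^*$ is the minimal solution in Lemma~\ref{lem:lift} for $B=DN(\Sigma)$. By \eqref{eq:heat} applied to $T_0$, we have $\sC S^*=Dz(\Sigma)$. Also $|S^*|\le C\gamma$. The residual $B=\sH\,Dz(\tilde\Sigma)-\sC(Q^{\otimes4}S^*)$ is compatible, and its values are supported on $Q$. By Lemma~\ref{lem:reg}(b),
\[
n^{-1/2}|B|\le C\gamma\|\Delta\|+n^{-1/2}|(\sH-\Id)Dz(\Sigma)|+C|S^*-Q^{\otimes4}S^*| .
\]
The right side is always $O(\gamma)$, and by Lemma~\ref{lem:split} its $L^2$ norm is at most $\rho$. Apply Lemma~\ref{lem:lift} to $B$ in the compressed design, and add the solution to $Q^{\otimes4}S^*$. This gives a tensor $S'$ that is supported on $Q$, satisfies \eqref{eq:constraint}, and has $|S'|\le C\gamma$ and $\E|S'-S^*|^2\le\rho^2$.

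By the choice of $S$, we have $|M(\tilde\Sigma)+S|_{\tilde\Sigma}\le|M(\tilde\Sigma)+S'|_{\tilde\Sigma}$. Replacing $\tilde\Sigma$ by $\Sigma$ in the norm and in $M$ changes each side by at most $C\gamma\|\Delta\|$. Therefore, by Lemma~\ref{lem:lift} and \eqref{eq:energy},
\[
\big(24\,\E|M(\Sigma)+S|_\Sigma^2\big)^{1/2}\le\sqrt{24}\,|M(\Sigma)+S^*|_\Sigma+\rho\le(V_2+\Gamma)^{1/2}+\rho .
\]
Since $T_2$ is unbiased, \eqref{eq:first} shows that $T_2-\psi-I_2(N)$ is orthogonal to $I_2(N)$. With \eqref{eq:T2}, this gives
\[
\Var_\Sigma T_2\le\VCR+V_2+\Gamma+\gamma^2(C\sqrt\delta+C_\delta\sqrt\gamma).
\]
Choose first $\delta$ and then $\gamma_0$ small, and use part (a).
\end{proof}

Finally, part (b) gives $\mathcal R(\psi)\le\sup_\cP\Gamma+\eta\gamma^2$. Part (c), applied at a maximizer of $\Gamma$, and the Lipschitz bound on $\Gamma$ give $\mathcal R(\psi)\ge\sup_\cP\Gamma-(\eta+C\epsilon)\gamma^2$. Since $\eta$ and $\epsilon$ are arbitrary, the last assertion of Theorem~\ref{thm:exact} follows. \qed

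\begin{thebibliography}{99}
\bibitem{Ama} S.~Amari. Differential geometry of curved exponential families: curvatures and information loss. \emph{Ann. Statist.} 10 (1982).
\bibitem{And} T.~W. Anderson. Asymptotically efficient estimation of covariance matrices with linear structure. \emph{Ann. Statist.} 1 (1973).
\bibitem{Bar} E.~W. Barankin. Locally best unbiased estimates. \emph{Ann. Math. Statist.} 20 (1949).
\bibitem{Bha} A.~Bhattacharyya. On some analogues of the amount of information and their use in statistical estimation. \emph{Sankhy\=a} 8 (1946).
\bibitem{Efr} B.~Efron. Defining the curvature of a statistical problem (with applications to second order efficiency). \emph{Ann. Statist.} 3 (1975).
\bibitem{FJ} Z.~Fan and I.~M. Johnstone. Eigenvalue distributions of variance components estimators in high-dimensional random effects models. \emph{Ann. Statist.} 47 (2019).
\bibitem{Fis} E.~Fischer. \"Uber die Differentiationsprozesse der Algebra. \emph{J. Reine Angew. Math.} 148 (1918).
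\bibitem{GL} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1 (1995).
\bibitem{HH} T.~F. Hansen and D.~Houle. Measuring and comparing evolvability and constraint in multivariate characters. \emph{J. Evol. Biol.} 21 (2008).
\bibitem{HT} D.~G. Horvitz and D.~J. Thompson. A generalization of sampling without replacement from a finite universe. \emph{J. Amer. Statist. Assoc.} 47 (1952).
\bibitem{Jan} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{JWX} I.~M. Johnstone, Y.~Wu and R.~Xie. Method of moments estimation of high-dimensional covariance using a parametric model. arXiv:2608.01590, 2026.
\bibitem{Kla} C.~A.~J. Klaassen. Consistent estimation of the influence function of locally asymptotically linear estimators. \emph{Ann. Statist.} 15 (1987).
\bibitem{K1} V.~Koltchinskii. Asymptotically efficient estimation of smooth functionals of covariance operators. arXiv:1710.09072, 2017.
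\bibitem{K2} V.~Koltchinskii. Estimation of trace functionals and spectral measures of covariance operators in Gaussian models. arXiv:2402.11321, 2024.
\bibitem{KV} W.~Kong and G.~Valiant. Spectrum estimation from samples. \emph{Ann. Statist.} 45 (2017).
\bibitem{Lev} B.~Y. Levit. On asymptotic minimax estimates of the second order. \emph{Theory Probab. Appl.} 25 (1980).
\bibitem{NS} J.~Neyman and E.~L. Scott. Consistent estimates based on partially consistent observations. \emph{Econometrica} 16 (1948).
\bibitem{Rao} C.~R. Rao. Minimum variance quadratic unbiased estimation of variance components. \emph{J. Multivariate Anal.} 1 (1971).
\bibitem{RLTV} J.~Robins, L.~Li, E.~Tchetgen and A.~van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2 (2008).
\bibitem{Sch} A.~Schick. On asymptotically efficient estimation in semiparametric models. \emph{Ann. Statist.} 14 (1986).
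\bibitem{See} J.~Seely. Quadratic subspaces and completeness. \emph{Ann. Math. Statist.} 42 (1971).
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{XJ} R.~Xie and I.~M. Johnstone. Nonparametric shrinkage estimation of high-dimensional variance component matrices. arXiv:2610.33431, 2026.
\end{thebibliography}

\end{document}
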